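# Abundance-driven instability of sparse antagonistic random matrices with strong and weak links

Claude

*Autonomous unpublished manuscript*

## Abstract

**The Jacobian of a Lotka–Volterra system is its interaction matrix with each row multiplied by an abundance. In large random systems, abundances drawn independently of the interactions are expected not to affect stability. We construct antagonistic Erdős–Rényi ensembles in which they raise the self-regulation needed for stability by an arbitrarily large factor. Each species has on average $c$ weak links and $b$ strong, exactly antisymmetric ones. Stability refers to the limiting eigenvalue distribution, and $c$ is large but independent of the matrix size. Letting first $c$ and then the strength of the strong links diverge, we find the exact worst case over all abundance distributions with compact support in $(0,\infty)$. For $b\le 2\ln2$ abundances do not move the threshold. For $b>2\ln 2$ they multiply it by up to $\ln2/\sqrt{b\nu(b)}$, where $\nu(b)$ is the Karp–Sipser fraction of unmatched nodes. This factor is exponential in $b$ and is approached by broad log-uniform abundances. The instability sets in through non-real eigenvalues.**

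## 1 Introduction

Whether a large interacting system returns to equilibrium after a small perturbation is decided by the spectrum of its Jacobian. In the generalised Lotka–Volterra model this matrix is $\mathbf J=\mathbf X(\mathbf A-\mu)$. Here $\mathbf A$ contains the interactions, $\mu$ is the self-regulation, and $\mathbf X$ is the diagonal matrix of equilibrium abundances. The classical random-matrix stability criteria [2,3] correspond to equal abundances.

For dense matrices there is good evidence that this simplification is harmless. Gibbs, Grilli, Rogers and Allesina [4] and Stone [5] argued that $\mathbf J$ is stable whenever $\mathbf A-\mu$ is. Ref. [4] derives this by the cavity method for uncorrelated entries and supports it numerically for correlated pairs. Duthie [6] found a stabilising effect of random row factors in finite systems.

Sparse antagonistic (predator–prey) matrices have richer spectra, and their leading eigenvalue can be complex [7,8]. Giammanco, Valigi and Cammarota [1] mapped five spectral phases for Interaction-like and Jacobian-like matrices, and found the two phase diagrams to be very similar. In both, oscillatory phases occur only at low connectivity, and sufficient disorder removes them. It is natural to try to strengthen this resemblance into a sparse version of the principle of Refs. [4,5].

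We show that such a principle fails, by an unbounded factor, for antagonistic Erdős–Rényi matrices with i.i.d. weight pairs. We add $b$ strong antisymmetric links per species to the ensemble of Ref. [1], normalised so that its threshold at large $c$ is $1/4$. As the matrix size, then $c$, and then the link strength diverge, the critical self-regulation becomes

$$
\tfrac14\sqrt{\nu(b)}\quad\text{for equal abundances},\qquad \frac{\ln 2}{4\sqrt b}\quad\text{for the worst i.i.d. abundances, if } b\ge2\ln2 .
$$

Here $\nu(b)\sim e^{-b}$ for large $b$. For $b\le2\ln2$ the equal-abundance and worst-case thresholds coincide. For $b>2\ln 2$ the gap is already present at finite parameter values, and it produces an oscillatory phase at high connectivity and strong disorder.

The mechanism is as follows. Strong links spread most modes over a wide range of frequencies, so the weak links can destabilise only the zero modes of the strong network. If abundances are very unequal, rare species are frozen on the time scale of common ones, and their strong links are effectively removed. Above $b=2\ln2$, removing randomly chosen species can *increase* the total number of zero modes. It is classical that a diagonal factor can expose an unstable principal submatrix [9]. Here a uniformly random submatrix suffices.

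Rigorous results on the limiting spectrum at fixed connectivity are available for independent entries [12,13]. At diverging connectivity, Ref. [14] treats correlated pairs and, separately, diagonal deformations. These results do not cover our matrices, so we prove both stability and instability directly.

Section 2 defines the ensembles and Section 3 sets out the method. Section 4 contains the main theorems, and Section 5 discusses their scope. The longer proofs are in the appendices.

## 2 Random matrix models

### 2.1 Interaction-like matrices

Fix $c>0$, $b\ge0$, $t\ge1$ and $d>0$, and let

$$
\mathbf A=\mathbf D+\mathbf B+t\mathbf K. \tag{1}
$$

All variables below are independent, all signs are fair, and unspecified entries of these $N\times N$ matrices vanish.

- **Diagonal disorder.** $D_{jj}=\theta_j/\sqrt c$, with $\theta_j$ uniform on $[-d,d]$.
- **Weak links.** For each pair $j<k$, with probability $c/N$, we set $(B_{jk},B_{kj})=\pm(u,-l)/\sqrt c$, with $u,l$ uniform on $[0,\sqrt3]$.
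- **Strong links.** For each pair $j<k$, with probability $b/N$, we set $(K_{jk},K_{kj})=\pm(\xi,-\xi)$, with $\xi$ uniform on $[1,2]$.

The matrix $\sqrt c\,(\mathbf D+\mathbf B)$ is the Interaction-like matrix of Ref. [1]. For $c>3$, $\mathbf A$ has i.i.d. sign-antisymmetric weight pairs on an Erdős–Rényi graph of asymptotic mean degree $b+c$. We write

$$
\alpha=\mathbb E[ul]=\tfrac34,\qquad \kappa=1-\alpha=\tfrac12\mathbb E(u-l)^2=\tfrac14 .
$$

### 2.2 Jacobian-like matrices

Let the $x_j$ be i.i.d. and independent of $\mathbf A$, with a law $p_X$ supported in some interval $[x_-,x_+]\subset(0,\infty)$. For $\mu>0$ set

$$
\mathbf J=\mathbf X(\mathbf A-\mu),\qquad \mathbf X=\operatorname{diag}(x_j). \tag{2}
$$

Equal abundances correspond to $p_X=\delta_1$. We denote by $p_L$ the law under which $\ln x$ is uniform on $[0,\ln L]$.

As in Ref. [1], we study the limiting spectral support $\mathcal S$. A point lies outside $\mathcal S$ if some neighbourhood of it contains $o(N)$ eigenvalues on average. We call $\mathbf J$

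- **stable** if $\mathcal S\subset\{\Re z\le-\epsilon\}$ for some $\epsilon>0$;
- **unstable** if, for some $\epsilon>0$, at least $\epsilon N$ eigenvalues have real part above $\epsilon$ with high probability (w.h.p.).

In both definitions $N\to\infty$ with all other parameters fixed. The properties exclude each other, because $\mathbb E\sum|\lambda_j|^2\le\mathbb E\|\mathbf J\|_{\rm HS}^2=O(N)$.

## 3 Method for finding the stability threshold

This section reduces stability to a scalar criterion. For a first reading of Section 4, only the definitions of $\mu_*$ in Section 3.2 and of $\nu$ in Section 3.3 are needed.

### 3.1 The cavity equations and a sufficient condition

The eigenvalues of $\mathbf J$ are the zeros of $\det\mathbf M(z)$, where $\mathbf M(z)=z\mathbf X^{-1}+\mu-\mathbf A$. The diagonal entries $\zeta_j$ of $\mathbf M(z)$ satisfy

$$
\Re\zeta_j\ge\beta(z):=\min_{x\in[x_-,x_+]}\frac{\Re z}{x}+\mu-\frac d{\sqrt c}.
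$$

We work in the half-plane $\beta>0$.

The local limit of the network is a tree in which each node has Poisson$(c)$ weak and Poisson$(b)$ strong children. Let $o$ be its root, $j'$ the parent of $j$, $|j|$ its depth, and $(o,j]$ the path to $j$ without the root. With $a_k=-A_{k'k}A_{kk'}>0$, the trivial cavity solution [1,7,15] obeys, in our sign convention,

$$
g_j=\Big(\zeta_j+\sum_{k:\,k'=j}a_kg_k\Big)^{-1}. \tag{3}
$$

On a finite tree, induction gives $\Re g_j>0$ and $|g_j|\le1/\beta$, as in the Heilmann–Lieb argument [16]. Two trees that agree down to depth $n$ give values of $g_o$ that differ by at most

$$
2\beta^{-2n-1}\sum_{|j|=n}\prod_{k\in(o,j]}a_k . \tag{4}
$$

The mean of (4) decays geometrically when $\Re z$ is large. By Vitali's theorem, truncations converge almost surely throughout $\beta>0$, to an analytic limit that does not depend on how the tree is cut.

Define

$$
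\Gamma_j=g_o\prod_{k\in(o,j]}\sqrt{a_k}\,g_k,\qquad \chi(z)=\mathbb E\sum_j|\Gamma_j|^2 .
$$

Iterating the identity $\Re g_j=|g_j|^2(\Re\zeta_j+\sum_k a_k\Re g_k)$ gives

$$
\sum_j|\Gamma_j|^2\le\Re g_o/\beta\le\beta^{-2}. \tag{5}
$$

Thus $\chi$ is the squared norm of an analytic Hilbert-space-valued function bounded by $1/\beta$. In particular it is continuous and subharmonic. Put

$$
q(z)=\kappa\min\Big\{\beta^{-2},\ \Big(1+\frac3{c\beta^2}\Big)^2\chi(z)\Big\}.
$$

**Proposition 1.** *Let $\Omega$ be the connected component of $\{\beta>0,\ q<1\}$ that contains a right half-plane. Then $\mathcal S\cap\Omega=\emptyset$. This holds for every $c>0$, and also for $d=0$.*

The proof is in Appendix A.

### 3.2 The criterion at large connectivity

On the imaginary axis,

$$
\mathbf M(\mathrm i\omega)=\mu+\mathrm i\mathbf H_\omega-\mathbf B-\mathbf D,\qquad \mathbf H_\omega=\omega\mathbf X^{-1}+\mathrm it\mathbf K .
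$$

The matrix $\mathbf H_\omega$ is Hermitian. By local convergence [18], its eigenvalue distribution tends in probability to a law $\rho_\omega$. For $\Re w>0$, the transform

$$
S_\omega(w)=\int\frac{d\rho_\omega(s)}{w+\mathrm is}
$$

is the mean root value of (3) on the tree of strong links alone, with $\zeta_j=w+\mathrm i\omega/x_j$.

We use the deformed semicircle law [19]. Adding to $\mathbf H_\omega$ an independent Hermitian Wigner matrix with entries of variance $\alpha/N$ gives a limiting law $\tilde\rho_\omega$. For $\Re\mu>0$, its transform $m_\omega(\mu)=\int(\mu+\mathrm is)^{-1}d\tilde\rho_\omega(s)$ is the unique solution of

$$
m=S_\omega(\mu+\alpha m),\qquad \Re m>0. \tag{6}
$$

For real $\mu>0$ define

$$
\Lambda(\omega,\mu)=\frac{\kappa\,\Re m_\omega(\mu)}{\mu}=\kappa\int\frac{d\tilde\rho_\omega(s)}{\mu^2+s^2}. \tag{7}
$$

This is continuous in $\omega$, since $\|\mathbf H_\omega-\mathbf H_{\omega'}\|\le|\omega-\omega'|/x_-$. The function $\mu^2\Lambda\le\kappa$ is nondecreasing in $\mu$. So is $\kappa/\Lambda-\mu^2$, because Jensen's inequality gives $\partial_\mu\Lambda\le-2\mu\Lambda^2/\kappa$.

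Hence $\sup_\omega\Lambda$ is continuous, strictly decreasing, and tends to zero at infinity. Appendix C shows that it exceeds one for small $\mu$. We can therefore define $\mu_*=\mu_*(t,p_X)$ by

$$
\sup_{\omega\in\mathbb R}\Lambda(\omega,\mu_*)=1 .
$$

**Lemma 2.** *For fixed $\mu$ and $d$, we have $\kappa\chi(\mathrm i\omega)\le\Lambda(\omega,\mu)+O(c^{-1/2})$ as $c\to\infty$, uniformly in $\omega$.*

*Proof.* Let $m_c=\mathbb Eg_o(\mathrm i\omega)$. Condition on the cluster joined to the root by strong links, including its strong weights and its abundances. At its nodes, the quantities

$$
\Sigma_j=-\theta_j/\sqrt c+\sum_{k\text{ weak child of }j}a_kg_k
$$

are i.i.d., with mean $\alpha m_c$ and variance $O(1/c)$.

Cut the cluster at a finite depth. Let $\mathbf G$ be the inverse of $\mu+\mathrm i\mathbf H_\omega+\operatorname{diag}(\Sigma_j)$ on it, and let $\mathbf G'$ be the inverse with every $\Sigma_j$ replaced by its mean. Both have norm at most $1/\beta$. The resolvent identity gives

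$$
\mathbb E|G_{oo}-G'_{oo}|^2\le\beta^{-2}\,\mathbb E\sum_j|\Sigma_j-\alpha m_c|^2|G'_{jo}|^2=O(1/c).
$$

Removing the cut, we obtain $m':=S_\omega(\mu+\alpha m_c)=m_c+O(c^{-1/2})$.

As in Ref. [20], we absorb the error into the spectral parameter. The number $m'$ solves (6) at $\mu'=\mu+\alpha(m_c-m')$. Hence $m'=m_\omega(\mu')=m_\omega(\mu)+O(c^{-1/2})$, and (5) concludes the proof. ∎

The converse is proved in Appendix B.

**Proposition 3.** *Fix $b,t,p_X,\mu$ and $d>0$. If $\Lambda(\omega,\mu)>1$ for some $\omega$, then $\mathbf J$ is unstable for every sufficiently large fixed $c$.*

### 3.3 Zero modes of the strong links

A maximum matching in an Erdős–Rényi graph of mean degree $b$ leaves an asymptotic fraction $\nu(b)$ of the nodes uncovered. The Karp–Sipser theorem [10] states that

$$
b\nu(b)=y+y'+yy'-b, \tag{8}
$$

where $y$ is the smallest root of $y=b\exp(-be^{-y})$ and $y'=be^{-y}$. For $b\le e$ one has $y=y'$. Moreover $\nu(0)=1$, and $\nu(b)\sim e^{-b}$ as $b\to\infty$. The same $\nu$ is the asymptotic nullity of the adjacency matrix [11]. We need a bound that allows an arbitrary i.i.d. diagonal.

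Let $\phi_j$ be i.i.d. with law $\Pi$ on the circle $\mathbb R\cup\{\infty\}$. Delete the nodes with $\phi_j=\infty$. Let $\rho[\Pi]$ be the limiting eigenvalue measure of $\operatorname{diag}(\phi_j)+\mathrm i\mathbf K$ on the remaining nodes, each eigenvalue having weight $1/N$. Its total mass is $p=\Pi(\mathbb R)$.

**Lemma 4.** *If $\Pi_n\to\Pi$ weakly, then $\rho[\Pi_n]\to\rho[\Pi]$ vaguely. Moreover*

$$
\rho[\Pi](\{0\})\le p\,\nu(pb),
$$

*with equality for $\Pi=p\delta_0+(1-p)\delta_\infty$.*

The proof is in Appendix C.

## 4 Main results and phase diagram

**Theorem 5 (Stability threshold).** *Fix $b\ge0$, $t\ge1$, $d>0$, $p_X$ and $\mu\ne\mu_*(t,p_X)$. For every sufficiently large fixed $c$, the matrix $\mathbf J$ is stable if $\mu>\mu_*$ and unstable if $\mu<\mu_*$.*

*Proof.* The second case is Proposition 3. In the first, Lemma 2 gives $\kappa\chi\le1-\delta$ on the imaginary axis, for some $\delta>0$ and all large $c$. The maximum principle for bounded subharmonic functions extends this to $\Re z\ge0$. By (5) and Cauchy's estimate, $\chi$ is Lipschitz near the axis, uniformly in large $c$. Hence $q<1$ on a half-plane $\Re z>-\epsilon$, and Proposition 1 applies. ∎

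The next theorem determines how far abundances can move this threshold. Define

$$
\nu_*(b)=\begin{cases}\nu(b),& b\le2\ln2,\\[2pt] (\ln2)^2/b,& b>2\ln2 .\end{cases}
$$

**Theorem 6 (Exact worst case).** *Fix $b\ge0$.*

*(a) For every $t$ and $p_X$, $\mu_*(t,p_X)\ge\frac14\sqrt{\nu(b)}$. For each fixed $p_X$, including $\delta_1$,*

$$
\lim_{t\to\infty}\mu_*(t,p_X)=\tfrac14\sqrt{\nu(b)} .
$$

*(b) For every $t\ge1$, log-uniform abundances satisfy*

$$
\liminf_{L\to\infty}\mu_*(t,p_L)\ge\tfrac14\sqrt{\nu_*(b)} .
$$

*(c) With the supremum taken over all laws of compact support in $(0,\infty)$,*

$$
\lim_{t\to\infty}\ \sup_{p_X}\mu_*(t,p_X)=\tfrac14\sqrt{\nu_*(b)} .
$$

*Finally, $\nu_*(b)>\nu(b)$ whenever $b>2\ln2$.*

The proof is in Appendix C. For $b\ge2\ln2$, the ratio of the limits in (c) and (a) is

$$
\mathcal R(b)=\frac{\ln2}{\sqrt{b\nu(b)}},
$$

which grows like $e^{b/2}\ln2/\sqrt b$.

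| $b$ | $2\ln2$ | $2$ | $e$ | $5$ | $10$ |
|---|---|---|---|---|---|
| $\mathcal R(b)$ | 1 | 1.05 | 1.31 | 3.60 | 32.5 |

**Corollary 7.** *Let $b>2\ln2$, $d>0$ and $1\le r<\mathcal R(b)$. There are finite $t,L,\mu$ such that, for every sufficiently large fixed $c$, the matrix $\mathbf A-\mu$ is stable while $\mathbf X(\mathbf A-r\mu)$ is unstable for $p_X=p_L$. In particular, $r$ can be arbitrarily large.*

*Proof.* Choose $t$ by part (a) and then $L$ by part (b), so that $r\mu_*(t,\delta_1)<\mu_*(t,p_L)$. Take $\mu$ strictly between $\mu_*(t,\delta_1)$ and $\mu_*(t,p_L)/r$, and apply Theorem 5. ∎

An instability created in this way is oscillatory at its onset.

**Theorem 8 (Oscillatory phase).** *Fix $b,t,d$ and $p_X$ with $\mu_*(t,p_X)>\mu_*(t,\delta_1)$. There is $\mu_1<\mu_*(t,p_X)$ with the following property. For every $\mu\in(\mu_1,\mu_*(t,p_X))$ and every sufficiently large fixed $c$, the matrix $\mathbf J$ is unstable and $\mathcal S\cap[0,\infty)=\emptyset$.*

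The proof is in Appendix D. In this phase the support enters the right half-plane above and below the real axis, but not on it. It therefore has a reentrance.

Taking $c$ and then $t$ to infinity, the $(b,\mu)$ plane divides into three regions:

- **Stable**, $4\mu>\sqrt{\nu_*(b)}$: no abundance law destabilises the system.
- **Abundance-dependent**, $\sqrt{\nu(b)}<4\mu<\sqrt{\nu_*(b)}$: equal abundances are stable, and sufficiently broad log-uniform ones are unstable. This region opens at $b=2\ln2$.
- **Unstable**, $4\mu<\sqrt{\nu(b)}$: no abundance law stabilises the system.

## 5 Discussion

A few strong antisymmetric links reduce the required self-regulation exponentially in $b$, but only a reduction of order $b^{-1/2}$ survives arbitrary abundances. Consequently, the stability threshold of the Interaction-like matrix does not bound that of the Jacobian-like one, even up to a constant factor, over antagonistic Erdős–Rényi ensembles.

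The same tools give positive statements for the ensemble of Ref. [1], which is the case $b=0$. There $t$ plays no role, so Theorem 6 gives $\mu_*=1/4$ for every abundance law. The principle of Refs. [4,5] thus holds for that ensemble as $c\to\infty$. At every $c$, Proposition 1 excludes the half-plane $\beta>1/2$. In the units of Ref. [1], the Interaction-like support lies in $\Re z\le d+\sqrt c/2$, and the Jacobian-like matrix is stable for all $c<4$ and $d_x<1$.

Our results concern the limiting support, and do not exclude $o(N)$ outliers, such as those produced by short cycles. The examples use exactly antisymmetric strong links, and an abundance range that grows with their strength. We have not optimised the required connectivity. We do not know whether abundances can destabilise the weights of Ref. [1] at the small connectivities studied there.

## A Locating the region free of spectrum

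We prove Proposition 1. Constants may depend on all model parameters, and are uniform on half-planes $\beta\ge\beta_0>0$.

### A.1 Square summability on the tree

On a finite tree, the root row of $\mathbf M^{-1}$ has entries

$$
G_j=g_o\prod_{k\in(o,j]}A_{k'k}\,g_k .
$$

We use this formula to define $G_j$ on the infinite tree, and claim that

$$
Z:=\mathbb E\sum_j|G_j|^2\le\frac{\chi}{1-q}\qquad\text{if }q<1. \tag{A.1}
$$

First we compute the effect of deleting a branch. Let $P_j=\prod_{i\in[o,j]}g_i$. Fix $k\neq o$, and let a tilde denote quantities in the tree with $k$ and its descendants deleted.

Restrict $\mathbf M$ to the path $[o,k']$, and add to each diagonal entry the terms $ag$ of the children off the path. This tridiagonal matrix has determinant $1/P_{k'}$. The determinant is affine in the last diagonal entry, so

$$
1/P_{k'}=(1+a_kg_k\tilde r)/\tilde P_{k'},
$$

where $\tilde r$ is the last diagonal entry of the inverse tridiagonal matrix after deletion. Running the continued fraction from $o$ to $k'$ shows that $\Re\tilde r>0$ and $|\tilde r|\le1/\beta$. With $r_k=(g_k^{-1}+a_k\tilde r)^{-1}$ we obtain

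$$
P_{k'}/\tilde P_{k'}=r_k/g_k=1-a_k\tilde r\,r_k,\qquad |r_k|\le1/\beta. \tag{A.2}
$$

Let $T_k$ be the sum $\sum_j|\Gamma_j|^2$ for the subtree rooted at $k$. If the link to $k$ is weak, then $a_k\le3/c$, and

$$
|r_k/g_k|^2\,T_k\le\min\Big\{\beta^{-2},\ \Big(1+\frac3{c\beta^2}\Big)^2T_k\Big\}. \tag{A.3}
$$

The second bound follows from (A.2). For the first, (5) bounds the left side by $|r_k|^2\Re(g_k^{-1})/\beta\le\Re r_k/\beta$.

Exchanging the two weights of a link preserves the law of the tree and all the $g_j$. In $Z$ we may therefore replace $A_{k'k}^2$ by

$$
\tfrac12(A_{k'k}^2+A_{kk'}^2)=a_k+\kappa_k,\qquad \kappa_k=\tfrac12(A_{k'k}+A_{kk'})^2 .
$$

Strong links have $\kappa_k=0$, and weak links have $\mathbb E\kappa_k=\kappa/c$. Expand the products, and write $Z=\sum_nZ_n$, where $Z_n$ collects the terms with $n$ factors $\kappa_k$. Then $Z_0=\chi$.

In a term of $Z_{n+1}$, let $k$ carry the last such factor, and sum over the endpoint. By (A.2), the result is a term of $Z_n$ for the tree with that branch deleted, ending at $k'$, multiplied by $\kappa_k|r_k/g_k|^2T_k$. Now apply (A.3).

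The weak branches at a node form a Poisson process of total intensity $c$. By the Mecke formula, we may replace the sum over deleted branches by $c$ times the expectation over an independent branch, with the remaining tree having its original law. Hence $Z_{n+1}\le qZ_n$, which proves (A.1).

Equation (A.2) also gives $|G_k|\le C|\tilde G_{k'}|$ for links of either type. If $n_k$ is the number of children of $k$, the Mecke formula yields

$$
\mathbb E\sum_{|k|=n}n_k^2|G_k|^2\le C\,\mathbb E\sum_{|j|=n-1}|G_j|^2=:\epsilon_n(z). \tag{A.4}
$$

Since $\sum_n\epsilon_n=CZ$, we have $\epsilon_n\to0$ in $L^1_{\rm loc}(\Omega)$.

Fix a vertical strip $\mathcal V$ of width one, far enough to the right that $q\le1/2$ on it. The function $g_o$ has positive real part and $zg_o\to x_o$ at infinity. Its Herglotz representation therefore gives $\int\Re g_o\,d\omega=\pi x_o$ on each vertical line. By (5) and (A.1), $Z$ is integrable on $\mathcal V$, so $\epsilon_n\to0$ in $L^1(\mathcal V)$ too.

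### A.2 Passing to the finite matrix

We count eigenvalues as zeros of an analytic function, in the spirit of Ref. [17]. Fix $1\le n<n'$, and build an approximate inverse $\mathbf Y(z)$ row by row.

Suppose that the ball of radius $n'$ around $i$ induces a tree, with no link both weak and strong. We then take row $i$ of the inverse of $\mathbf M(z)$ on that ball, and set its entries beyond distance $n$ to zero. Otherwise we take the $i$-th unit row divided by $\zeta_i$. The matrix $\mathbf Y$ is analytic on $\beta>0$.

Let $\mathbf R=\mathbf Y\mathbf M-\mathbf 1$. In a row of the first kind, the only nonzero entries are $-G_j\sum_{k'=j}a_kg_k$ at nodes $j$ of depth $n$, and $-G_{k'}A_{k'k}$ at nodes $k$ of depth $n+1$. Its squared norm is at most $C\sum_{|j|=n}n_j^2|G_j|^2$.

Equation (3) gives $|g_i|\le C(1+n_i)/(1+|z|)$. The squared norm of a row of either kind is thus bounded by $(1+|z|)^{-2}$ times a polynomial in the size of the ball of radius $n+1$, uniformly in $n'$. All moments of that size are bounded in $N$, so dominated convergence applies. Let $N$, then $n'$, then $n$ tend to infinity, and use (A.4). It follows that $n,n'$ can be chosen to grow slowly with $N$ so that

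$$
N^{-1}\mathbb E\|\mathbf R(z)\|_{\rm HS}^2\to0\quad\text{in }L^1_{\rm loc}(\Omega)\text{ and in }L^1(\mathcal V).
$$

The analytic function $f=\det(\mathbf 1+\mathbf R)\,e^{-\operatorname{Tr}\mathbf R}$ vanishes at the eigenvalues of $\mathbf J$ in $\beta>0$, with at least their multiplicity. The bound $|(1+w)e^{-w}|\le e^{|w|^2/2}$ and Schur's inequality give $\ln|f|\le\frac12\|\mathbf R\|_{\rm HS}^2$.

For each realisation, $f=1+O(|z|^{-2})$ at infinity. Jensen's formula for a half-plane then shows that $\ln|f|$ has nonnegative integral along each vertical line. Put $u_N=N^{-1}\ln|f|$. We conclude that, in mean, $(u_N)_+\to0$ in $L^1_{\rm loc}(\Omega)$ and $u_N\to0$ in $L^1(\mathcal V)$.

Every subsequence has a further subsequence on which both limits hold almost surely. By the sub-mean-value inequality, the $u_N$ are then locally uniformly bounded above. Such a sequence of subharmonic functions on a connected open set either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function [21].

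Here any limit is nonpositive and vanishes on $\mathcal V$. By the maximum principle it vanishes on $\Omega$. Taking Laplacians, the fraction of eigenvalues in any compact subset of $\Omega$ tends to zero in probability, and hence in mean. ∎

## B Locating the unstable phase

We prove Proposition 3. Constants are now independent of $c$, and are uniform for $\omega$ in bounded sets. Write $\mathbf M=\mathbf M(\mathrm i\omega)$, and define

$$
U(\omega,\mu)=\int\ln|\mu+\mathrm is|\,d\tilde\rho_\omega(s),\qquad \Delta(\omega)=\int_\mu^\infty\big(\Re m_\omega(y)-y/\kappa\big)_+\,dy .
$$

By (7), $\Delta$ is continuous and nonnegative, and it is positive where $\Lambda(\omega,\mu)>1$. We will show that, for large $c$ and each $\omega$, w.h.p.

$$
N^{-1}\ln|\det\mathbf M|\ge U(\omega,\mu)+\Delta(\omega)-Cc^{-1/10}\ln c. \tag{B.1}
$$

### B.1 The regularised determinant

Set $\eta=c^{-1/10}$. For a matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, let

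$$
F=\frac1{2N}\sum_j\ln(\sigma_j^2+\eta^2),\qquad Q=\sum_j\frac{\eta^2}{\sigma_j^2+\eta^2}.
$$

Let $V_0$ be a deterministic set of $\lceil30\eta N\rceil$ nodes. Let $\mathbf M_0$ be $\mathbf M$ with those rows and columns deleted. We claim that, for large $c$, w.h.p.

$$
F(\mathbf M)\ge U+\Delta-Cc^{-1/5},\qquad Q(\mathbf M_0)\le2\eta N. \tag{B.2}
$$

Condition on $\mathbf H_\omega$. Passing to subsequences, we may assume that its eigenvalue distribution converges. The hermitisation

$$
\mathcal H=\begin{pmatrix}\eta&\mathbf M\\-\mathbf M^*&\eta\end{pmatrix}
$$

satisfies $\|\mathcal H^{-1}\|\le1/\eta$, $F=(2N)^{-1}\ln\det\mathcal H$ and $Q/(\eta N)=(2N)^{-1}\operatorname{Tr}\mathcal H^{-1}$. Derivatives of order $j\le3$ in the entries of $\mathbf M$ are therefore $O(N^{-1}\eta^{-j})$ for $F$, and $O(N^{-1}\eta^{-j-1})$ for $Q/(\eta N)$. By the Efron–Stein inequality, both quantities have variance tending to zero.

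Drop $\mathbf D$, whose norm is $O(c^{-1/2})$. Then replace the pairs of $\mathbf B$, one at a time, by centred Gaussian pairs with the same variances $1/N$ and covariance $-\alpha/N$. This is Lindeberg's method [22]; call the resulting matrix $\mathbf W$. Each original pair has third absolute moments $O(c^{-1/2}/N)$. By Taylor's formula, $\mathbb EF$ changes by $O(c^{-1/2}\eta^{-3})=O(c^{-1/5})$, and $\mathbb EQ/(\eta N)$ by $O(c^{-1/10})$. The same estimates apply to $\mathbf M_0$.

Now consider $\mathbf M_y=y+\mathrm i\mathbf H_\omega-\mathbf W$ for $y\ge\mu$, and set

$$
\psi=\frac{\mathbb EQ(\mathbf M_y)}{\eta N},\qquad \hat m=\frac1N\mathbb E\operatorname{Tr}\mathbf M_y^*(\mathbf M_y\mathbf M_y^*+\eta^2)^{-1}.
$$

Both are bounded by $1/\eta$, and $\partial_y\mathbb EF(\mathbf M_y)=\Re\hat m$.

Apply Gaussian integration by parts to $\mathcal H\mathcal H^{-1}=\mathbf 1$, decoupling normalised traces by the Poincaré inequality. Up to $o(1)$ in norm, $\mathbb E\mathcal H^{-1}$ is the inverse of the block matrix with $\mathbf M_y$ replaced by $w+\mathrm i\mathbf H_\omega$ and $\eta$ by $\hat\eta$, where

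$$
w=y+\alpha\hat m,\qquad\hat\eta=\eta+\psi .
$$

Since $w+\mathrm i\mathbf H_\omega$ is normal, every limit point of $(\psi,\hat m)$ satisfies

$$
\psi=\hat\eta I,\qquad \hat m=\int\frac{(\bar w-\mathrm is)\,d\rho_\omega(s)}{|w+\mathrm is|^2+\hat\eta^2},\qquad I=\int\frac{d\rho_\omega(s)}{|w+\mathrm is|^2+\hat\eta^2}. \tag{B.3}
$$

These are the usual equations for an elliptic deformation; compare Ref. [23].

The first equation gives $I<1$ and $\psi\le1/\hat\eta$, so $\psi\le1$. The same argument applies to the submatrix, with $\rho_\omega$ replaced by a measure of mass at most one. This proves the bound on $Q$ in (B.2).

Taking real parts in (B.3) gives $\Re\hat m=I\,\Re w$, hence

$$
\Re w=\frac y{1-\alpha I},\qquad\frac{\Re\hat m}{y}=\frac I{1-\alpha I}<\frac1\kappa .
$$

Put $\varrho=\sqrt{(\Re w)^2+\hat\eta^2}$ and $w'=\varrho+\mathrm i\Im w$. Then $S_\omega(w')=\varrho I+\mathrm i\Im\hat m$. It follows that

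$$
y':=w'-\alpha S_\omega(w')=\varrho(1-\alpha I)
$$

is real and at least $y$. Uniqueness in (6) gives $m_\omega(y')=S_\omega(w')$. By the monotonicity of (7),

$$
\frac{\Re\hat m}y=\frac{\Re m_\omega(y')}{y'}\le\frac{\Re m_\omega(y)}y .
$$

Thus $\Re\hat m\le\min\{\Re m_\omega(y),\,y/\kappa\}$. Integrate from $\mu$ to a large $Y$, using $\partial_yU=\Re m_\omega$ and Fatou's lemma:

$$
\liminf_N\mathbb EF(\mathbf M_\mu)\ge U(\omega,\mu)+\Delta(\omega)+\Big[\liminf_N\mathbb EF(\mathbf M_Y)-U(\omega,Y)\Big].
$$

W.h.p. $\|\mathbf W\|\le C$, and then $F(\mathbf M_Y)\ge\ln(Y-C)$. In all cases $F\ge\ln\eta$. Since $\tilde\rho_\omega$ has finite variance, $U(\omega,Y)=\ln Y+o(1)$. Letting $Y\to\infty$ proves (B.2).

### B.2 A reservoir of paths

To remove $\eta$, we will complete a large minor of $\mathbf M$ along paths of weak links. The construction uses a standard way of extracting an expander; see Ref. [24].

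Put $s=|V_0|$ and $n_0=\lceil\eta N/2\rceil$. W.h.p., any two disjoint sets of $n_0$ nodes are joined by a weak link, since the failure probability is at most $4^Ne^{-cn_0^2/N}$. Assume that this holds.

For a set $E$, let $\partial E$ be the set of its weak neighbours in $V_0\setminus E$. Choose $V_1$ of maximum size subject to $|V_1|\le s/3$ and $|\partial V_1|\le|V_1|$. At least $s/3\ge n_0$ nodes of $V_0\setminus V_1$ have no weak link to $V_1$, so $|V_1|<n_0$.

Set $V=V_0\cup V_1$ and $T=V_0\setminus V_1$. Maximality implies

$$
|\partial E\cap T|>|E|\quad\text{whenever } E\cap V_1=\emptyset,\ \ 0<|E|\le s/3-n_0. \tag{B.4}
$$

**Claim.** *Let $I_1,I_2\subset V^c$ both have size $r\le6\eta N$. Regard them as disjoint copies if they overlap. Then $r$ disjoint paths of weak links join $I_1$ to $I_2$, each with nonempty interior contained in $T$.*

Keep only the links inside $T$ and those between $T$ and the two copies. If the claim fails, Menger's theorem gives a separating set $Z$ with $|Z|<r$. For $i=1,2$, let $E_i$ be the set reachable from $I_i\setminus Z$ inside $(I_i\cup T)\setminus Z$. Then

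$$
\partial E_i\cap T\subset Z\cap T,\qquad |E_i|\ge r-|Z\cap I_i|>|Z\cap T| .
$$

By (B.4), $|E_i|>s/3-n_0$, so $|E_i\cap T|\ge n_0$. The two sets $E_i\cap T$ must therefore meet or be joined by a link. This contradicts separation.

### B.3 Removing the regulariser

Let $\mathbf M'$ be the restriction of $\mathbf M$ to $V^c$. Deleting $j$ rows and $j$ columns gives the interlacing inequality $\sigma'_i\ge\sigma_{i+2j}$. Thus

$$
Q(\mathbf M')\le Q(\mathbf M_0)+|V_1|\le3\eta N .
$$

W.h.p. $\|\mathbf M\|_{\rm HS}^2\le CN$. Interlacing and concavity of the logarithm then give

$$
NF(\mathbf M')\ge NF(\mathbf M)+|V|\ln\eta-|V|\ln\Big(1+\frac{CN}{2|V|}\Big)\ge NF(\mathbf M)-C\eta N\ln c .
$$

Let $r\le2Q(\mathbf M')\le6\eta N$ be the number of singular values of $\mathbf M'$ below $\eta$. For $\sigma\ge\eta$ we have $\frac12\ln(1+\eta^2/\sigma^2)\le\eta^2/(\sigma^2+\eta^2)$. For $\sigma<\eta$ we have $\sigma^2+\eta^2<1$. The product of the singular values that are at least $\eta$ is therefore at least $\exp[NF(\mathbf M')-Q(\mathbf M')]$.

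By Cauchy–Binet, the square of this product is at most the sum of the squared moduli of all minors with $r$ rows and $r$ columns deleted. There are at most $\binom Nr^2$ of these. Some minor $\mathfrak m$ of $\mathbf M'$, with deleted rows $I_1$ and deleted columns $I_2$, thus satisfies

$$
\ln|\mathfrak m|\ge NF(\mathbf M)-C\eta N\ln c. \tag{B.5}
$$

Take the paths from the Claim. Select the entry $M_{jk}$ for every step $j\to k$ of a path. Also select $M_{jj}$ for every $j\in V$ that lies on no path. These $n=|V|+r$ entries match the rows $I_1\cup V$ with the columns $I_2\cup V$. The determinant of $\mathbf M$ is affine in each of them, and the coefficient of their product is $\pm\mathfrak m$.

Condition on both graphs, all signs, $\mathbf X$, $\mathbf K$ and $\mathbf M'$. This determines the selection. Every selected entry has an index in $V$. The selected entries are therefore still independent of each other and of the other entries. Each is uniform on a segment of length at least $\ell=\min(\sqrt3,2d)/\sqrt c$.

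For such a variable $\tau$, and any complex $p_1\ne0$ and $p_0$,

$$
\mathbb E|p_1\tau+p_0|^{-1/2}\le(8/\ell)^{1/2}|p_1|^{-1/2}.
$$

Integrating the selected entries in turn gives $\mathbb E|\det\mathbf M|^{-1/2}\le(8/\ell)^{n/2}|\mathfrak m|^{-1/2}$. By Markov's inequality, $|\det\mathbf M|\ge(\ell/32)^n|\mathfrak m|$ with conditional probability at least $1-2^{-n}$. Since $30\eta N\le n\le37\eta N$, equations (B.2) and (B.5) yield (B.1).

### B.4 Counting unstable eigenvalues

Let $\mathbf W_0$ be an independent real antisymmetric Gaussian matrix with entries of variance $\alpha/N$, and put $\mathbf J_0=\mathbf X(t\mathbf K+\mathbf W_0-\mu)$. This matrix is similar to $\mathbf X^{1/2}(t\mathbf K+\mathbf W_0-\mu)\mathbf X^{1/2}$, whose symmetric part is negative definite. All its eigenvalues therefore have negative real part.

The deformed semicircle law, together with the bounded second moments, gives $N^{-1}\ln|\det(\mu+\mathrm i\mathbf H_\omega-\mathbf W_0)|\to U$ in probability. By (B.1), for each $|\omega|\le R$, w.h.p.

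$$
\mathcal L_N(\omega):=\frac1N\ln\left|\frac{\det(\mathrm i\omega-\mathbf J)}{\det(\mathrm i\omega-\mathbf J_0)}\right|\ge\Delta(\omega)-C_Rc^{-1/10}\ln c. \tag{B.6}
$$

W.h.p. both matrices satisfy $\sum|\lambda_j|^2\le CN$, and then $\int_{-R}^R\mathcal L_N^2\,d\omega\le C_R$. By Fubini's theorem, the measure of the set on which (B.6) fails tends to zero in probability. By Cauchy–Schwarz, we may integrate (B.6) with an error $o(1)$.

For every $\lambda\in\mathbb C$,

$$
\int_{-R}^R\ln\Big|1-\frac\lambda{\mathrm i\omega}\Big|\,d\omega=\int_0^R\ln\Big|1+\frac{\lambda^2}{\omega^2}\Big|\,d\omega=\pi|\Re\lambda|+O(|\lambda|^2/R),
$$

with an absolute implied constant. Sum this over both spectra, and use $\operatorname{Tr}\mathbf J-\operatorname{Tr}\mathbf J_0=\operatorname{Tr}\mathbf{XD}=o(N)$. W.h.p.,

$$
\frac{2\pi}N\sum_j\big(\Re\lambda_j(\mathbf J)\big)_+\ge\int_{-R}^R\Delta\,d\omega-\frac CR-C_Rc^{-1/10}\ln c-o(1).
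$$

Choose $R$ large, and then $c$ large. We obtain $\sum_j(\Re\lambda_j)_+\ge2\epsilon N$ for some $\epsilon>0$. By Cauchy–Schwarz, at least $\epsilon^2N/C$ eigenvalues have real part above $\epsilon$. ∎

## C Locating the transition at $b=2\ln2$

### C.1 Proof of Lemma 4

The transform of $\rho[\Pi]$ is the mean root value of (3) on the strong tree, with $a_k=\xi_k^2$, $\zeta_j=w+\mathrm i\phi_j$, and $g_j=0$ when $\phi_j=\infty$. At finite depth, the root value is a bounded continuous function of the $\phi_j$, including at infinity. For large $\Re w$, (4) controls the truncation uniformly in $\Pi$. The transforms therefore converge there, which implies vague convergence.

For the atom, the retained nodes form an Erdős–Rényi graph of mean degree $pb$, so it suffices to treat $p=1$. We may also assume that the $\phi_j$ are bounded, because setting the very large ones to zero is a perturbation of arbitrarily small relative rank.

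Choose a maximum matching, depending only on the graph. Let $\mathbf H'$ be the restriction of $\operatorname{diag}(\phi_j)+\mathrm i\mathbf K$ to the covered nodes. Its determinant has degree two in each matching weight $\xi_e$, and the coefficient of $\prod_e\xi_e^2$ is $\pm1$.

Now $\inf_{z\in\mathbb C}\mathbb E\ln|\xi-z|>-\infty$. Factoring and integrating one weight at a time, as for Mahler measures [25], gives $\mathbb E\ln|\det\mathbf H'|\ge-CN$. Also $\mathbb E\operatorname{Tr}\mathbf H'^2\le CN$.

As in Lück's argument [26], the mean number of eigenvalues of $\mathbf H'$ in $(-\delta,\delta)$ is then at most $CN/\ln(1/\delta)$. By interlacing, restoring the uncovered nodes adds at most $(\nu(b)+o(1))N$ eigenvalues to this interval. Letting $N\to\infty$ and then $\delta\to0$ proves the upper bound.

If all $\phi_j$ vanish, the rank of $\mathbf K$ is at most twice the matching number, since a nonzero principal Pfaffian requires a perfect matching of its nodes. This gives equality. ∎

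### C.2 The optimal fraction of active species

We show that

$$
\max_{0\le p\le1}p\,\nu(pb)=\nu_*(b). \tag{C.1}
$$

The case $b=0$ is immediate. Otherwise put $h(b)=b\nu(b)$, so that $p\nu(pb)=h(pb)/b$.

For $b\le e$, equation (8) gives $b=ye^y$ and

$$
h=2y+y^2-ye^y,\qquad \frac{dh}{dy}=(1+y)(2-e^y).
$$

Thus $h$ increases up to $b=2\ln2$, where it equals $(\ln2)^2$, and then decreases strictly.

For $b>e$, let $y_0e^{y_0}=b$. Since $y_0$ solves the equation for $y$, we have $y\le y_0$, and hence $y'\ge y_0>1$. Using $b=y'e^y$,

$$
h=y-y'(e^y-1-y)\le1+2y-e^y\le2\ln2-1<(\ln2)^2 .
$$

This proves (C.1), and also the last assertion of Theorem 6.

### C.3 Proof of Theorem 6

Note that $\rho_\omega$ is the dilation by $t$ of $\rho[\Pi]$, where $\Pi$ is the law of $\omega/(tx)$.

**Lower bounds.** Let $\rho$ be a symmetric measure of mass at most one, with an atom of mass $a>0$ at zero. Equation (6) for $\rho$ has a unique solution, as one sees by normalising $\rho$ and rescaling $\alpha$. By symmetry this solution is real, so

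$$
m(\mu+\alpha m)\ge a .
$$

The left side is increasing in $m>0$ and equals $\mu^2/\kappa^2$ at $m=\mu/\kappa$. Hence $\kappa m/\mu>1$ whenever $\mu<\kappa\sqrt a$.

For $\omega=0$, the measure $\rho_0$ is symmetric and has $a=\nu(b)$. This gives $\mu_*\ge\kappa\sqrt{\nu(b)}$.

For $p_X=p_L$, take $\omega=L^{1-p}$, where $p$ attains the maximum in (C.1). As $L\to\infty$, the law of $\omega/(tx)$ tends to $p\delta_0+(1-p)\delta_\infty$. By Lemma 4, $\rho_\omega$ tends vaguely to a symmetric measure with $a=\nu_*(b)$. The solutions of (6) are bounded by $1/\mu$, and converge by uniqueness. This proves (b).

**Upper bounds.** Fix $\mu>0$. Suppose that $\Lambda(\omega_n,\mu)\ge1$ along a sequence with $t_n\to\infty$ and arbitrary abundance laws. Let $m_n$ solve (6), and put $w_n=\mu+\alpha m_n$. Since $\Re m_n\ge\mu/\kappa$,

$$
\frac{\mu^2}{\kappa^2}\le\Re w_n\,\Re m_n=\int\frac{(\Re w_n)^2}{|w_n+\mathrm it_ns|^2}\,d\rho[\Pi_n](s).
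$$

The integrand is at most one. Because $w_n$ is bounded, it tends to zero uniformly outside any neighbourhood of $s=0$. By compactness of the circle we may assume that $\Pi_n\to\Pi$. Lemma 4 then gives

$$
\mu^2/\kappa^2\le p\,\nu(pb)\le\nu_*(b),\qquad p=\Pi(\mathbb R).
$$

Together with (b), this proves (c).

If $p_X$ is fixed, pass to a subsequence on which $|\omega_n|/t_n$ converges in $[0,\infty]$. Then $p\in\{0,1\}$, so $\mu^2/\kappa^2\le\nu(b)$. This completes (a). ∎

## D Locating the oscillatory phase

We prove Theorem 8. Write $\mu_*=\mu_*(t,p_X)$. The function $\Lambda(0,\cdot)$ does not depend on $p_X$, so the hypothesis gives $\Lambda(0,\mu_*)<1$. Define

$$
\Phi_\mu(y)=\frac1\pi\int\frac{y\,\Lambda(\omega,\mu)}{y^2+\omega^2}\,d\omega\quad(y>0),\qquad\Phi_\mu(0)=\Lambda(0,\mu).
$$

We have $\Lambda(\cdot,\mu_*)\le1$, with strict inequality near zero. Hence $\Phi_{\mu_*}$ is continuous and strictly below one on $[0,x_+]$.

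For $\mu<\mu_*$, equation (7) gives $\Phi_\mu\le(\mu_*/\mu)^2\Phi_{\mu_*}$. There is therefore $\mu_1<\mu_*$ such that $\max_{[0,x_+]}\Phi_\mu<1$ for all $\mu\in(\mu_1,\mu_*)$.

Fix such a $\mu$. A bounded subharmonic function is at most the Poisson integral of its boundary values, so Lemma 2 gives

$$
\kappa\chi(y)\le\Phi_\mu(y)+O(c^{-1/2}).
$$

For large $c$, it follows that $q<1$ on $[0,x_+]$. For $y\ge x_+$ we have $\beta(y)\ge1$, so $q(y)\le\kappa<1$. Thus $[0,\infty)\subset\Omega$, and Proposition 1 excludes this half-line from $\mathcal S$. Instability follows from Theorem 5. ∎
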